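# The Optimal Failure Probability of Continuous Policies in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy bifurcation theorem of Zou et al. gives a topological condition under which every Lipschitz policy for a constrained optimal control problem fails from some initial state. We determine how probable this failure must be. Under a weaker topological condition and mild regularity assumptions, the least failure probability of a policy with modulus of continuity $L\omega$ lies between $E_\omega(CL)$ and $E_\omega(cL)$ for large $L$, where $E_\omega$ inverts the Osgood integral of $\omega$. The upper bound holds for general nonlinear dynamics whenever the problem is strictly solvable in open loop. It is attained by policies of the state and time whose return is nearly optimal. For Lipschitz policies the least failure probability is therefore $e^{-\Theta(L)}$, and stationary policies attain this rate for control-affine systems with a terminal barrier. Failure probability zero is attainable exactly when $\int_0^1 ds/\omega(s)<\infty$. Thus almost sure safety does not require a discontinuous policy.

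---

Safe reinforcement learning (RL) seeks a policy that solves a constrained optimal control problem (OCP) from a whole set of initial states. Zou et al. [1] showed that continuity can make this impossible. Suppose that some loop of initial states cannot be contracted in the constrained set, while every loop of goal states can. Then no Lipschitz policy is feasible. They responded with bifurcated policies, whose actions jump. In their experiments, however, the continuous policies failed only on a very small set. Their theorem does not estimate this set, and it does not cover continuous policies that are not Lipschitz.

Topological obstructions to continuous feedback have a long history in control [2], with recent versions for safe sets and barrier functions [3], [4]. These results are qualitative. On the positive side, Koditschek and Rimon [5] obtained smooth navigation from almost every state, and Rifford [6] obtained smooth almost global stabilization of asymptotically controllable driftless systems. Neither imposes a deadline. Duprez, Morancey and Rossi [7] showed that Lipschitz velocity fields, chosen freely in a control region, can steer a distribution approximately, but in general not exactly. Kunisch and Vásquez-Varas [8] used semiconcavity to bound the $L^p$ loss in value of smooth feedbacks. Recent work [9] finds the order $1/L$ for the defect of an $L$-Lipschitz actor across a switching surface, averaged under a prescribed measure.

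This paper strengthens the theorem of [1] to a lower bound on the failure probability, and proves a matching upper bound on every strictly solvable instance. The lower bound is a short quantitative form of the topological argument. The upper bounds are the main contribution. They assume neither full actuation nor a Lie bracket condition. We know of no earlier matching bounds for this problem, even for Lipschitz policies.

### Problem setting

The dynamics are $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u$ in a compact convex subset $\mathcal U$ of a Euclidean space. The function $f$ and the reward $r$ are $C^1$, and
$$|f(x,u)-f(x',u')|\le\Lambda(|x-x'|+|u-u'|).$$
The return of a trajectory is $\int_0^T\gamma^t r(x(t),u(t))\,dt$, where $0<\gamma\le1$.

The closed constrained set $\mathrm X_{\rm cstr}$ contains the compact initial set $\mathrm X_{\rm init}$ and the closed goal set $\mathrm X_{\rm goal}$. The initial state has a distribution $d_{\rm init}$ on $\mathrm X_{\rm init}$. A trajectory is *feasible* if it stays in $\mathrm X_{\rm cstr}$ on $[0,T]$ and $x(T)\in\mathrm X_{\rm goal}$. It is *strictly feasible* if the same holds for the interiors of these two sets.

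A *policy* is a continuous map $\pi:\mathbb R^n\times[0,T]\to\mathcal U$ of the augmented state $z=(x,t)$. It is *stationary* if it ignores $t$. Closed-loop trajectories need not be unique. We therefore define the *failure probability* $P(\pi)$ as the $d_{\rm init}$-measure of the initial states from which at least one trajectory is infeasible. This set is $\sigma$-compact by the Arzelà–Ascoli theorem.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. A policy has modulus $L\omega$ if $|\pi(z)-\pi(z')|\le L\omega(|z-z'|)$. Let $P_\omega(L)$ be the infimum of $P(\pi)$ over such policies. Finally, set
$$\Omega(\rho)=\int_\rho^1\frac{ds}{\omega(s)},\qquad E_\omega(y)=\inf\{\rho\in(0,1]:\Omega(\rho)\le y\}.$$

## Results

### Failure probability of continuous policies

We use three conditions. Throughout, $B(x,\rho)$ is the closed ball.

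- **(A) Open-loop solvability:** from each initial state, some measurable control gives a strictly feasible trajectory.
- **(B) Nondeformability:** there is no continuous $\Gamma:\mathrm X_{\rm init}\times[0,1]\to\mathrm X_{\rm cstr}$ with $\Gamma(x,0)=x$ and $\Gamma(x,1)\in\mathrm X_{\rm goal}$ for all $x$.
- **(C) Regular data:** $\mathrm X_{\rm cstr}$ and $\mathrm X_{\rm goal}$ are retracts of open neighborhoods. There are $c_0\in(0,1]$ and an integer $k_0\ge1$ such that $d_{\rm init}(B(x,\rho))\ge c_0\rho^{k_0}$ for all $x\in\mathrm X_{\rm init}$ and $0<\rho\le1$.

The topological hypothesis of [1, Theorem 2] implies (B), because $\Gamma$ would carry every initial loop to a goal loop, which can then be contracted. Condition (B) is strictly weaker. It holds, for example, for a shell of initial states around a ball obstacle in $\mathbb R^3$ with a convex goal, where every loop is contractible. Condition (C) holds for closed semialgebraic sets or smooth domains, with $d_{\rm init}$ uniform on a compact Lipschitz domain or a compact smooth curve.

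**Optimal failure probability (Theorems 1 and 2):** under (A)–(C), there are $c,C,L_0>0$ such that, for every modulus $\omega$ and every $L\ge L_0$,
$$E_\omega(CL)\ \le\ P_\omega(L)\ \le\ E_\omega(cL).\tag{1}$$
The lower bound uses only (B) and (C). The upper bound uses only (A), and holds for every initial distribution.

| Policy class | $\omega(s)$ for $s\le1$ | $P_\omega(L)$ for large $L$ |
|---|---|---|
| Lipschitz | $s$ | $e^{-\Theta(L)}$ |
| Log-Lipschitz | $s(1+\log(1/s))$ | $\exp(-e^{\Theta(L)})$ |
| Hölder | $s^a$, $0<a<1$ | $0$ |

### Almost sure feasibility and optimality

**Exact threshold (Corollary 1):** under (A)–(C), a policy with modulus $L\omega$ for some $L$ and with $P(\pi)=0$ exists if and only if $\int_0^1ds/\omega(s)<\infty$. Its expected return can be made arbitrarily close to the best achievable with strictly feasible open-loop controls.

**Stationary policies (Theorem 3):** for control-affine systems with a reachable terminal barrier and a bounded initial density, stationary $L$-Lipschitz policies achieve $P(\pi)\le e^{-cL}$. If (B) and (C) also hold, the optimal rate in the policy class of [1] is thus $e^{-\Theta(L)}$.

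## Discussion

The results separate safety from every initial state and safety with probability one. Under (B) and (C), every continuous policy has a trajectory that fails by a fixed margin. The probability of failure, however, is governed by the regularity of the policy. The same distinction applies to the suboptimality theorem of [1]: the loss in return can be made arbitrarily small once an exceptional set of measure $E_\omega(cL)$ is allowed.

An $L$-Lipschitz policy needs a strip of width about $1/L$ to change between two maneuvers, which might suggest a failure probability of order $1/L$. The true rate is exponential because the strip can be made repelling. The proofs show that wherever two maneuvers conflict, the control can move the state across the surface between them. This is why no actuation assumption is needed.

The constants $c$ and $C$ in (1) depend on the problem, and we do not show that they coincide. The results concern the existence of policies under exact state measurement, and make no claim about training. For non-Lipschitz moduli our policies use time as an input. We leave open whether stationary policies attain those rates for control-affine systems.

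Without affinity, time dependence can be necessary, as an example in the style of [10] shows. Let $\dot x=u^2+u\tanh x-\tfrac12$ with $|u|\le1$. An open-loop control can always move right at speed at least $\frac12$. A continuous stationary policy that crosses $[-2,2]$ from the left needs $\dot x\ge0$ throughout that interval. This forces $\pi(-2)<0<\pi(2)$, but $\dot x=-\frac12$ at a zero of $\pi$.

## Methods

### Moduli of continuity

Fix a closed ball $Q$ whose interior contains all solutions of $\dot x\in\operatorname{conv}f(x,\mathcal U)$ on $[0,T]$ that start in $\mathrm X_{\rm init}$. It suffices to define policies for $x\in Q$. Nearest-point projection onto $Q$ extends them without changing their modulus or their trajectories from $\mathrm X_{\rm init}$.

Concavity gives $\omega(as)\ge a\omega(s)$ for $a\le1$, and $\omega(as)\le a\omega(s)$ for $a\ge1$. In particular $\omega(s)\ge\min\{s,1\}$. So a bounded Lipschitz map has modulus $C\omega$, with $C$ independent of $\omega$.

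**Lemma 1 (Properties of $E_\omega$).** *For $y,y'\ge0$,*
$$\Omega(E_\omega(y))\le y,\qquad E_\omega(y)\le e^{-y},\qquad E_\omega(y+y')\le E_\omega(y)E_\omega(y').$$
*The first inequality is an equality if $E_\omega(y)>0$. Moreover, $E_\omega(y)=0$ if and only if $y\ge\Omega(0)$.*

*Proof.* The function $\Omega$ is continuous and strictly decreasing on $(0,1]$, and $\Omega(\rho)\le\log(1/\rho)$. For $a,b\in(0,1]$,
$$\Omega(ab)-\Omega(a)=\int_b^1\frac{a\,ds}{\omega(as)}\le\Omega(b).$$
All the claims follow from these facts and the definition of $E_\omega$. ∎

### Infeasibility with positive probability

Say that a trajectory *fails by $\delta$* if $\operatorname{dist}(x(t),\mathrm X_{\rm cstr})\ge\delta$ for some $t$, or $\operatorname{dist}(x(T),\mathrm X_{\rm goal})\ge\delta$.

**Theorem 1 (Lower bound).** *Assume (B) and (C). There are $\delta,C>0$ such that:*

1. *every policy has a trajectory from $\mathrm X_{\rm init}$ that fails by $\delta$;*
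2. *for every modulus $\omega$ and every $L\ge1$, each policy with modulus $L\omega$ satisfies $P(\pi)\ge E_\omega(CL)$.*

*Proof.* Let $\varphi_c:N_c\to\mathrm X_{\rm cstr}$ and $\varphi_g:N_g\to\mathrm X_{\rm goal}$ be the retractions. By compactness of $Q$, there is $\delta\in(0,1]$ with two properties:

- each $x\in Q$ within $\delta$ of $\mathrm X_{\rm cstr}$ lies in $N_c$;
- each $x\in Q$ within $\delta$ of $\mathrm X_{\rm goal}$ lies in $N_g$, and the segment $[x,\varphi_g(x)]$ lies in $N_c$.

Suppose that a smooth policy had no trajectory failing by $\delta$. Follow its flow until time $T$, then follow these segments, and apply $\varphi_c$ to the whole deformation. The result contradicts (B).

A general policy is a uniform limit on $Q\times[0,T]$ of its mollifications, which take values in $\mathcal U$ by convexity. By Arzelà–Ascoli, a subsequence of their failing trajectories converges to a trajectory $\xi$ of the given policy that fails by $\delta$. This proves part 1.

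For part 2, put $y=2\Lambda LT+\log(1/\delta)+1$ and $\rho=E_\omega(y)<\delta$. Suppose $\rho>0$. Let $x$ be any closed-loop trajectory with $|x(0)-\xi(0)|\le\rho$. While $e=|x-\xi|$ lies in $[\rho,\delta]$,
$$\dot e\le\Lambda(e+L\omega(e))\le2\Lambda L\omega(e).$$
If $e$ reached $\delta$ by time $T$, then $\Omega(\rho)-\Omega(\delta)\le2\Lambda LT$. This is impossible, since $\Omega(\rho)=y$ and $\Omega(\delta)\le\log(1/\delta)$. Hence $e<\delta$ throughout, and $x$ is infeasible. By (C) and Lemma 1,
$$P(\pi)\ge c_0E_\omega(y)^{k_0}\ge E_\omega\big(k_0y+\log(1/c_0)\big)\ge E_\omega(CL).$$
These inequalities also hold when $\rho=0$. ∎

### Soft gating of finitely many maneuvers

Both upper bounds start from a minimum of finitely many smooth functions, one for each maneuver. Approximate value functions of this form are used in patchy feedback design [11]. We smooth both the minimum and the choice of action by log-sum-exp.

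Let $\mathcal K$ be a compact convex set with nonempty interior in a Euclidean space. On $\mathcal K$, take $C^1$ vector fields $F_1,\dots,F_M$ with $M\ge2$, $C^1$ costs $\ell_1,\dots,\ell_M$, and $C^2$ functions $V_1,\dots,V_N$. Fix $\eta>0$ and put $\varepsilon=\eta/\log M$. Define
$$A_k(z,p)=p\cdot F_k(z)+\ell_k(z),\qquad H(z,p)=-\varepsilon\log\sum_ke^{-A_k(z,p)/\varepsilon},$$
$$m_i(z)=\min_kA_k(z,\nabla V_i),\qquad D_{ij}(z)=\max_{k,k'}\big|(\nabla V_i-\nabla V_j)\cdot(F_k-F_{k'})\big|.$$
Thus $D_{ij}$ measures how strongly the choice of action affects $V_i-V_j$. For $\beta\ge1$, define
$$W=-\frac1\beta\log\sum_ie^{-\beta V_i},\qquad w_i=e^{-\beta(V_i-W)},\qquad D=\sum_{i,j}w_iw_jD_{ij},$$
$$R=H(z,\nabla W),\qquad \alpha_k=e^{-(A_k(z,\nabla W)-R)/\varepsilon},\qquad F=\sum_k\alpha_kF_k,\qquad \ell=\sum_k\alpha_k\ell_k.$$
Both $(w_i)$ and $(\alpha_k)$ are probability vectors.

**Lemma 2 (Soft gate).** *There are $c,C>0$, independent of $\beta$, such that on $\mathcal K$:*

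- *(a) $\min_iV_i-\beta^{-1}\log N\le W\le\min_iV_i$, and each $\alpha_k$ is $C^1$ and $C\beta$-Lipschitz;*
- *(b) $\nabla W\cdot F+\ell\le R+\eta$, and $R\le\sum_iw_im_i+D$;*
- *(c) $\nabla R\cdot F\le C$;*
- *(d) $\operatorname{div}F\ge c\beta D^2-C$.*

Part (c) is a smooth counterpart of the estimates along generalized characteristics in [12].

*Proof.* Write $p_i=\nabla V_i$. Then $\nabla W=\sum_iw_ip_i$ is bounded independently of $\beta$. Hence $H_z$, $H_{pz}$, $H_{pp}$ and $1/\alpha_k$ are bounded at $(z,\nabla W)$, independently of $\beta$. Differentiation gives $F=H_p(z,\nabla W)$ and
$$\nabla^2W=\sum_iw_i\nabla^2V_i-\frac\beta2\sum_{i,j}w_iw_j(p_i-p_j)(p_i-p_j)^\top,\tag{2}$$
$$H_{pp}=-\frac1{2\varepsilon}\sum_{k,k'}\alpha_k\alpha_{k'}(F_k-F_{k'})(F_k-F_{k'})^\top.\tag{3}$$

(a) The bounds on $W$ are immediate. The Lipschitz bound follows from $|\nabla^2W|\le C\beta$.

(b) First, $\nabla W\cdot F+\ell=R-\varepsilon\sum_k\alpha_k\log\alpha_k\le R+\eta$. Next, let $k(i)$ attain $m_i$. Since $A_{k(j)}(z,p_j)\le A_{k(i)}(z,p_j)$,
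$$A_{k(j)}(z,p_i)-m_i\le(p_i-p_j)\cdot(F_{k(j)}-F_{k(i)})\le D_{ij}.$$
Therefore
$$R\le\min_kA_k(z,\nabla W)\le\sum_{i,j}w_iw_jA_{k(j)}(z,p_i)\le\sum_iw_im_i+D.$$

(c) We have $\nabla R\cdot F=H_z\cdot F+F^\top\nabla^2W\,F$, and the term containing $\beta$ in (2) is negative semidefinite.

(d) We have $\operatorname{div}F=\operatorname{tr}H_{pz}+\operatorname{tr}(H_{pp}\nabla^2W)$. By (2) and (3), this is at least
$$-C+\frac\beta{4\varepsilon}\sum_{i,j,k,k'}w_iw_j\alpha_k\alpha_{k'}\big((p_i-p_j)\cdot(F_k-F_{k'})\big)^2\ \ge\ -C+c\beta\sum_{i,j}w_iw_jD_{ij}^2.$$
Jensen's inequality completes the proof. ∎

When $f$ is not affine in $u$, we realize mixtures of actions by the classical chattering method [13].

**Lemma 3 (Realization of mixtures).** *Let $u_1,\dots,u_M\in\mathcal U$, and let $(\alpha_k)$ be Lipschitz probability weights on $Q\times[0,T]$. Consider the mixed system with velocity $\sum_k\alpha_kf(x,u_k)$ and reward $\sum_k\alpha_kr(x,u_k)$. For each $\zeta>0$ there is a Lipschitz policy $\pi_0$ with the following property. From any $(x,t_0)$ reachable from $\mathrm X_{\rm init}$, its state and accumulated discounted reward stay within $\zeta$ of those of the mixed system on $[t_0,T]$.*

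*Proof.* Let $v(z,\cdot)$ be the $1$-periodic step function that takes the values $u_k$ on consecutive intervals of lengths $\alpha_k(z)$. Put
$$v_a(z,y)=\frac1a\int_y^{y+a}v(z,y')\,dy'.$$
This map is Lipschitz, takes values in $\mathcal U$, and differs from $v$ on a fraction at most $Ma$ of each period. Set $\pi_0(x,t)=v_a((x,t),\nu t)$.

Append the accumulated reward to the state, and freeze $z$ on each period of length $1/\nu$. This shows that trajectories of $\pi_0$ satisfy the integral equation of the mixed system up to a uniform error $Ca+C_a/\nu$. The mixed system is Lipschitz and does not depend on $a$ or $\nu$. Choose $a$ small, then $\nu$ large, and apply Gronwall's inequality. ∎

### Splitting trajectories with a continuous policy

The next lemma moves nearly all trajectories off finitely many surfaces on which the control has an effect. It uses finite-time convergence of non-Lipschitz systems [14] with time reversed. The general plan of leaving a singular set quickly and then following a nearly optimal feedback appears, with hybrid controllers, in [15]. Thin layers of mass are also discarded in [7].

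**Lemma 4 (Splitting).** *Let $S_1,\dots,S_q$ be $C^1$ functions on $\mathbb R^n$, and let $Z_1,\dots,Z_q$ be compact sets. Assume that $u\mapsto\nabla S_b(x)\cdot f(x,u)$ is nonconstant on $\mathcal U$ for every $x\in Z_b$. For every sufficiently small $\tau>0$ there are $\kappa,c,C>0$ and a smooth control $\bar u:[0,\tau]\to\mathcal U$ with the following property.*

*For every modulus $\omega$, every $\lambda\ge1$ and every Borel measure $\mu$ of mass at most one, there are a policy on $\mathbb R^n\times[0,\tau]$ and an open set $G$ such that:*

1. *the policy has modulus $C\lambda\omega$, and equals $\bar u(t)$ at $t=0$ and $t=\tau$;*
2. *$\mu(\mathbb R^n\setminus G)\le CE_\omega(c\lambda)$;*
3. *trajectories from $G$ are unique, depend continuously on their starting points, and satisfy $|S_b(x(\tau))|\ge\kappa$ whenever $x(\tau)\in Z_b$.*

*Proof.* **Localization.** For $y\in Z_b$, apply the mean value theorem on a segment of $\mathcal U$. It gives an interior point $u$ of the segment and a direction $v$ along it with $\nabla S_b(y)\cdot\partial_uf(y,u)v>0$. Cover each $Z_b$ by finitely many small balls, and repeat $S_b$ in the list once for each ball. If the list is now empty, a constant policy suffices. Otherwise we may assume that $Z_b=B(y_b,\rho_b)$, that $u_b\pm v_b\in\mathcal U$, and that for some $m>0$,
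$$\nabla S_b(x)\cdot\partial_uf(x,u_b+sv_b)v_b\ge2m\qquad(x\in B(y_b,3\rho_b),\ |s|\le1).\tag{4}$$

Choose disjoint closed intervals $I_1,\dots,I_q\subset(0,\tau)$ in increasing order, and a smooth control $\bar u$ equal to $u_b$ on $I_b$. Choose smooth cutoffs $\chi_b$ with values in $[0,1]$, supported in $B(y_b,3\rho_b)\times I_b$ and equal to $1$ on $B(y_b,2\rho_b)\times I_b'$. Here the $I_b'\subset I_b$ are intervals of a common length $\theta>0$.

Let $\sigma_b(x,t)$ be the value of $S_b$ at the state reached at time $\tau$ from $(x,t)$ under $\bar u$. Then $\sigma_b$ is $C^1$, and
$$\partial_t\sigma_b+\nabla_x\sigma_b\cdot f(x,\bar u(t))=0,\qquad\sigma_b(\cdot,\tau)=S_b.\tag{5}$$
As $\tau\to0$, we have $\nabla_x\sigma_b\to\nabla S_b$ locally uniformly, and uniformly in $\bar u$. So for small $\tau$, inequality (4) holds with $\nabla_x\sigma_b$ in place of $\nabla S_b$ and $m$ in place of $2m$. For small $\tau$, moreover, every controlled trajectory ending in $Z_b$ stays in $B(y_b,2\rho_b)$ on $[0,\tau]$.

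**The policy.** Let $C_0$ bound $\Lambda|\nabla_x\sigma_b||v_{b'}|$ on $B(y_b,2\rho_b)\times[0,\tau]$ for all $b,b'$. Choose amplitudes $a_1,\dots,a_q\in(0,1]$, decreasing so quickly that
$$\kappa_b:=\frac{ma_b\theta}2\le1,\qquad C_0\tau\sum_{b'>b}a_{b'}\le\frac{\kappa_b}4.\tag{6}$$
Put $c=\min_b\kappa_b$ and $\psi(s)=\operatorname{sign}(s)\min\{1,\lambda\omega(|s|)\}$. For shifts $s_b\in[0,\kappa_b/4]$, to be chosen below, define
$$\pi(x,t)=\bar u(t)+\sum_ba_b\,\chi_b(x,t)\,\psi\big(\sigma_b(x,t)-s_b\big)\,v_b.$$
At most one summand is nonzero at any time, so $\pi$ takes values in $\mathcal U$. The function $\psi$ is bounded by $1$ and has modulus $2\lambda\omega$. This gives property 1.

**The exceptional set.** Along a trajectory on $I_b$, put $e(t)=\sigma_b(x(t),t)-s_b$. By (5) and the version of (4) for $\sigma_b$, whenever $e\ne0$,
$$\frac d{dt}|e|\ge ma_b\chi_b\min\{1,\lambda\omega(|e|)\}\ge0.\tag{7}$$
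Let $\rho=E_\omega(c\lambda)$. Discard the trajectory if $|e|\le\rho$ at the start of $I_b$. Otherwise $e$ stays away from zero on $I_b$. Since $\psi$ is locally Lipschitz away from zero, the trajectory is then unique on $I_b$ and depends continuously on its starting point. Let $G$ be the open set of starting points that survive these tests for $b=1,\dots,q$ in turn.

We choose the shifts in the same order. Given $s_1,\dots,s_{b-1}$, the value of $\sigma_b$ at the start of $I_b$ is a continuous function of the surviving starting point. It does not depend on $s_b$. If $s_b$ is uniform on $[0,\kappa_b/4]$, each such point is discarded with probability at most $8\rho/\kappa_b$. By Fubini's theorem, some fixed $s_b$ discards $\mu$-mass at most $8\rho/\kappa_b$. This gives property 2, including when $\rho=0$.

**The gap.** Take a trajectory from $G$ that ends in $Z_b$. Along it, $\chi_b=1$ on $I_b'$. Either $\rho\ge\kappa_b$ already, or (7) shows that the time in $I_b'$ needed for $|e|$ to reach $\kappa_b$ is at most
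$$\frac1{ma_b}\int_\rho^{\kappa_b}\Big(1+\frac1{\lambda\omega(s)}\Big)ds\le\frac{\kappa_b+c}{ma_b}\le\theta.$$
Thus $|\sigma_b|\ge3\kappa_b/4$ at the end of $I_b$. By (5) and (6), $\sigma_b$ changes by at most $\kappa_b/4$ afterwards. Property 3 holds with $\kappa=c/2$. ∎

### Construction of optimal continuous policies

**Theorem 2 (Upper bound).** *Let $\underline J:\mathrm X_{\rm init}\to\mathbb R$ be continuous. Assume that each $x\in\mathrm X_{\rm init}$ has a strictly feasible open-loop trajectory with return greater than $\underline J(x)$. Then there are $c,L_0>0$ with the following property.*

*For every initial distribution $d_{\rm init}$, every modulus $\omega$ and every $L\ge L_0$, some policy with modulus $L\omega$ has a unique, feasible trajectory with return greater than $\underline J(x(0))$, except for initial states in a set of probability at most $E_\omega(cL)$.*

Under (A), a sufficiently negative constant $\underline J$ satisfies the hypothesis. This gives the upper bound in (1).

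*Proof.* **Step 1: a certificate of success.** Measurable controls can be approximated in $L^1$ by smooth $\mathcal U$-valued controls, and $\mathrm X_{\rm init}$ is compact. So there is $\delta\in(0,1]$ such that each $x\in\mathrm X_{\rm init}$ has a smooth control with return at least $\underline J(x)+\delta$, whose trajectory $\xi$ satisfies
$$B(\xi(t),\delta)\subset\mathrm X_{\rm cstr}\quad(0\le t\le T),\qquad B(\xi(T),\delta)\subset\mathrm X_{\rm goal}.$$

Define $\eta$ by $(3+6T)\eta=\delta/4$. Put $J_0=T\max_{Q\times\mathcal U}|r|$ and $\Lambda'=2\Lambda+1$. Let $\Lambda_r$ be a Lipschitz constant of $r$ on $Q\times\mathcal U$. Choose $K$ so large that
$$Ke^{-\Lambda'T}\delta^2>3J_0+1,\qquad\frac{\Lambda_r^2e^{\Lambda'T}}{4K}\le\frac\eta2.$$
Choose $x_1,\dots,x_N\in\mathrm X_{\rm init}$ such that each $x\in\mathrm X_{\rm init}$ has an index $i$ with
$$K|x-x_i|^2+|\underline J(x)-\underline J(x_i)|\le\delta/2.$$
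Let $\hat u_i$ and $\xi_i$ be the smooth control and the trajectory chosen for $x_i$. Define the $C^2$ functions
$$V_i(x,t)=Ke^{-\Lambda't}|x-\xi_i(t)|^2-\int_t^T\gamma^sr(\xi_i(s),\hat u_i(s))\,ds,$$
and put $V=\min_iV_i$. Along any controlled trajectory from $\mathrm X_{\rm init}$, set
$$Y(t)=V(x(t),t)-\int_0^t\gamma^sr(x(s),u(s))\,ds.$$
By construction, $Y(0)\le J_0+\delta/2$ and $Y(0)\le-\underline J(x(0))-\delta/2$.

It suffices to ensure that
$$Y(t)\le Y(0)+\delta/4\qquad(0\le t\le T).\tag{8}$$
Indeed, (8) gives $V(x(t),t)\le2J_0+1$. By the choice of $K$, at each time $x(t)$ is then within $\delta$ of some $\xi_i(t)$. So the trajectory is feasible. Since $V(\cdot,T)\ge0$, its return is at least $-Y(T)>\underline J(x(0))$.

**Step 2: the soft gate.** For $x\in Q$ and $e=|x-\xi_i(t)|$,
$$\partial_tV_i+\nabla_xV_i\cdot f(x,\hat u_i(t))-\gamma^tr(x,\hat u_i(t))\le-Ke^{-\Lambda'T}e^2+\Lambda_re\le\eta/2.$$
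Take a finite net $u_1,\dots,u_M$ of $\mathcal U$, with $M\geq 2$ and repetitions allowed. Apply Lemma 2 on $\mathcal K=Q\times[0,T]$ with
$$F_k=(f(x,u_k),1),\qquad\ell_k=-\gamma^tr(x,u_k).$$
If the net is fine enough, then $m_i\le\eta$ on $\mathcal K$ for all $i$.

Let $C_1>0$ bound both the constant in Lemma 2(c) and the Lipschitz constant of $Y$ along all controlled trajectories from $\mathrm X_{\rm init}$. The constant $C_1$ does not depend on $\beta$. This allows us to choose the remaining parameters in the following order.

1. Choose an integer $N_T\ge2$ such that $\Delta=T/N_T$ satisfies $C_1\Delta\le\eta$. Put $t_l=l\Delta$ for $1\le l<N_T$.
2. For each $l$, apply Lemma 4 to the functions $(V_i-V_j)(\cdot,t_l)$ and the sets $\{x\in Q:D_{ij}(x,t_l)\ge\eta\}$. Its hypothesis holds by the definition of $D_{ij}$. Use a common $\tau$ with $3\tau<\Delta$ and $3N_TC_1\tau\le\eta$. Let $\kappa$ be the least of the resulting gaps.
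3. Choose $\tau'\in(0,\tau]$ such that, in time $\tau'$ along any controlled trajectory in $Q$, each $V_i-V_j$ changes by at most $\kappa/2$ and each $D_{ij}$ by at most $\eta$.
4. Choose $\beta\ge1$ such that $N^2e^{-\beta\kappa/2}\max_{i,j}\max_{\mathcal K}D_{ij}\le\eta$ and $\beta^{-1}\log N\le\eta/(2N_T)$.
5. Apply Lemma 3 to the weights $\alpha_k$. Choose $\pi_0$ so accurately that increments of $Y$ differ by at most $\eta/(2N_T)$ from those of the mixed system started at the same point.

None of these choices depends on $\omega$, $L$ or $d_{\rm init}$.

**Step 3: the policy.** Fix $\lambda\ge1$. On $[t_l-\tau,t_l]$, use the policy of Lemma 4, translated in time. Take $\mu$ to be the distribution at time $t_l-\tau$ of the trajectories not yet discarded. This measure depends only on earlier choices.

On the two adjacent intervals of length $\tau'$, interpolate linearly in time between $\pi_0$ and the constant endpoint action of the splitting policy. Call $[t_l-\tau-\tau',t_l+\tau']$ a *window*. The windows are disjoint and lie in $(0,T)$. Outside them, use $\pi_0$.

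The resulting policy is continuous and consists of a fixed number of pieces. So it has modulus $C_2\lambda\omega$. The discarded initial states have probability at most $C_3E_\omega(c_3\lambda)$, and all other initial states have unique trajectories. The constants do not depend on $\lambda$, $\omega$ or $d_{\rm init}$.

**Step 4: verification of (8).** Consider a trajectory that is never discarded. At time $t_l+\tau'$, each pair $i,j$ satisfies
$$D_{ij}\le2\eta\qquad\text{or}\qquad|V_i-V_j|\ge\kappa/2.$$
In the second case, $w_iw_j\le e^{-\beta\kappa/2}$. Thus $D\le3\eta$ at this point, and Lemma 2(b) gives $R\le4\eta$.

Follow the mixed system $\dot z=F(z)$ from this point. By Lemma 2(c), $R\le5\eta$ for a further time $\Delta$, or until $T$. By Lemma 2(b), $W$ minus the accumulated reward grows at rate at most $6\eta$ during that time.

Now replace $W$ by $V$, and the mixed system by $\pi_0$. By choices 4 and 5, the actual trajectory satisfies
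$$Y(t)-Y(t_l+\tau')\le6\eta\,(t-t_l-\tau')+\eta/N_T$$
until the next window begins or the horizon ends. The interval $[0,t_1]$ adds at most $\eta$ to $Y$, and all the windows together add at most $\eta$. Summing gives $Y(t)-Y(0)\le(3+6T)\eta$, which is (8).

Finally, take $\lambda=L/C_2$. By Lemma 1,
$$C_3E_\omega(c_3\lambda)\le C_3e^{-c_3\lambda/2}E_\omega(c_3\lambda/2)\le E_\omega(c_3\lambda/2)$$
once $L$ exceeds a constant independent of $\omega$. ∎

Let $J^*(x)$ be the supremum of the returns of strictly feasible open-loop trajectories from $x$.

**Corollary 1 (Threshold for almost sure feasibility).** *Assume (A)–(C). A policy with modulus $L\omega$ for some $L$ and with $P(\pi)=0$ exists if and only if $\int_0^1ds/\omega(s)<\infty$. Moreover, for each $\epsilon>0$ the upper bound in (1) is attained by policies with expected return at least $\int J^*\,dd_{\rm init}-\epsilon$, where $c$ and $L_0$ now depend on $\epsilon$.*

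*Proof.* If $\Omega(0)=\infty$, then $E_\omega$ is positive everywhere, and Theorem 1 gives $P(\pi)>0$. Otherwise $E_\omega(cL)=0$ for large $L$, and Theorem 2 gives $P(\pi)=0$.

For a fixed control, strict feasibility is an open condition on the initial state, and the return is continuous. So $J^*$ is bounded and lower semicontinuous, and is an increasing limit of continuous functions. Choose a continuous $\underline J<J^*$ whose integral is within $\epsilon/2$ of that of $J^*$, and apply Theorem 2. Returns are bounded and the exceptional set has probability at most $e^{-cL}$. It therefore costs at most $\epsilon/2$ for large $L$. ∎

### Construction of stationary policies

For control-affine systems, the soft gate itself is a stationary policy that attains the Lipschitz rate. The proof shows that the flow expands volume exponentially along every failing trajectory. Using divergence to draw conclusions about most trajectories is in the spirit of Rantzer [16].

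**Theorem 3 (Stationary upper bound).** *Assume the following conditions.*

1. ***Affine dynamics:*** *$f(x,u)$ is affine in $u$.*
2. ***Bounded density:*** *$d_{\rm init}$ has a bounded Lebesgue density.*
3. ***Terminal barrier:*** *there is a $C^2$ function $g$ with $\{g\le0\}\subset\operatorname{int}\mathrm X_{\rm goal}$, and $\min_u\nabla g(x)\cdot f(x,u)<0$ wherever $g(x)=0$.*
4. ***Finite time reachability:*** *from each initial state, some control keeps the state in $\operatorname{int}\mathrm X_{\rm cstr}$ on $[0,T]$ and gives $g(x(T))<0$.*

*Then there is $c>0$ such that, for all large $L$, some stationary $L$-Lipschitz policy satisfies $P(\pi)\le e^{-cL}$.*

*Proof.* **Step 1: a stationary certificate.** By compactness and bounded speed, there is $\delta>0$ with $T'=T-3\delta>0$ and the following property. Each initial state has a smooth control whose trajectory satisfies $B(\xi(s),\delta)\subset\mathrm X_{\rm cstr}$ on $[0,T']$ and $B(\xi(T'),\delta)\subset\{g<0\}$.

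Choose $K$ with $Ke^{-2\Lambda T}\delta^2>T$. Choose finitely many such controls $\hat u_i$ and trajectories $\xi_i$, so that $\min_iK|x-\xi_i(0)|^2\le\delta$ on $\mathrm X_{\rm init}$. Define
$$V_{i,s}(x)=T'-s+\delta+Ke^{-2\Lambda s}|x-\xi_i(s)|^2\qquad(0\le s\le T').$$
Put $V_0=K_0g$, with $K_0$ so large that on $Q$,
$$V_0\le T\ \Rightarrow\ x\in\mathrm X_{\rm goal},\qquad 0\le V_0\le T\ \Rightarrow\ \min_u\nabla V_0\cdot f\le-1.$$
Write $(V_\theta)$ for the compact family consisting of $V_0$ and all $V_{i,s}$, and put $V=\min_\theta V_\theta$. Then
$$V\le T-\delta\ \text{ on }\mathrm X_{\rm init},\qquad Q\cap\{V\le T\}\subset\mathrm X_{\rm cstr},\qquad Q\cap\{V<\delta\}\subset\mathrm X_{\rm goal}.\tag{9}$$

Let $x\in Q_1:=Q\cap\{0\le V\le T\}$. We claim that every $V_\theta$ attaining the minimum at $x$ satisfies $\min_u\nabla V_\theta\cdot f\le-1$ there. This is clear for $V_0$. If $V_{i,s}$ attains the minimum, then $|x-\xi_i(s)|<\delta$. Hence $s<T'$, since otherwise $g(x)<0$ and $V(x)<0$. Minimality in $s$ then gives $\partial_sV_{i,s}(x)\ge0$. The claim follows from the inequality
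$$\partial_sV_{i,s}+\nabla V_{i,s}\cdot f(x,\hat u_i(s))\le-1,$$
which holds because $f$ is $\Lambda$-Lipschitz.

**Step 2: the policy.** Put $\eta=\delta/(24T)$. By compactness, there are $\zeta\in(0,\delta/8]$ and actions $u_1,\dots,u_M$ such that
$$x\in Q_1,\quad V_\theta(x)\le V(x)+2\zeta\quad\Longrightarrow\quad\min_k\nabla V_\theta(x)\cdot f(x,u_k)\le-1+\eta.$$
Select a finite subfamily of $(V_\theta)$ whose minimum is at most $V+\zeta$ on $Q$. Apply Lemma 2 to it, with $\mathcal K=Q$, $F_k=f(\cdot,u_k)$ and $\ell_k=0$. The policy
$$\pi(x)=\sum_k\alpha_k(x)u_k$$
is $C\beta$-Lipschitz. Its closed-loop field is $F$, because $f$ is affine in $u$.

For large $\beta$ we have $|W-V|\le\delta/8$ on $Q$. A member of the subfamily that exceeds $V+2\zeta$ at a point has weight at most $e^{-\beta\zeta}$ there. So $\sum_iw_im_i\le-1+2\eta$ on $Q_1$ for large $\beta$. By Lemma 2(b), along closed-loop trajectories,
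$$\dot W\le-1+3\eta+D\qquad\text{while}\quad\delta/8\le W\le T-\delta/8.\tag{10}$$

**Step 3: failure requires a large integral of $D$.** Suppose that a trajectory from $\mathrm X_{\rm init}$ has $\int_0^TD\,dt\le\delta/8$. On any interval $[t_1,t_2]$ spent in the band in (10), $W$ increases by at most $\delta/4-(t_2-t_1)$.

Initially $W\le T-7\delta/8$, so $W$ never reaches $T-\delta/8$. By (9), the trajectory stays in $\mathrm X_{\rm cstr}$. It cannot spend all of $[0,T]$ in the band, since then $W(x(T))<0$. So $W\le\delta/8$ at some time, and $W\le3\delta/8$ from then on. Hence $V(x(T))\le\delta/2$, and the trajectory is feasible by (9).

**Step 4: volume expansion.** By Step 3 and the Cauchy–Schwarz inequality, each infeasible trajectory satisfies $\int_0^TD^2\,dt\ge\delta^2/(64T)$. Let $\Phi$ be the time-$T$ flow map. At the starting point of such a trajectory, Liouville's formula and Lemma 2(d) give
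$$\det\nabla\Phi=\exp\int_0^T\operatorname{div}F\,dt\ \ge\ e^{c'\beta-CT}$$
for a constant $c'>0$. The map $\Phi$ is injective and sends $\mathrm X_{\rm init}$ into $Q$. By change of variables, the failing initial states have volume at most $\operatorname{vol}(Q)\,e^{CT-c'\beta}$. Since the initial density is bounded, taking $\beta$ proportional to $L$ proves the theorem. ∎
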